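\documentclass[pre,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\obs}{\mathrm{obs}}

\begin{document}

\title{Ensemble of Diffusionless Thermostatic Loads with Memory: the Optimal Rate of Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf A demand response event leaves an ensemble of air-conditioners synchronized, and randomized switching is a standard way to make it relax. We determine how fast the relaxation can be when the switching policy is chosen optimally. The devices are diffusionless and do not communicate. They never switch inside a deadband and never leave a comfort band, so that each cycle lasts between $t_{dc}$ and $(1+\epsilon)t_{dc}$, where $0<\epsilon\le1$. Each follows a fixed randomized rule and carries one of $n$ memory states from one cycle to the next. Relaxation is measured in total variation, for the full state and from the worst initial condition. With $L=\lceil1/\epsilon\rceil t_{dc}$, we prove that the best relaxation rate is $(\epsilon+\log n)/L$, up to universal constant factors, for all $n$ and $\epsilon$. For fixed $\epsilon$ and large $n$ it equals $(\log n+\log\log n+O(1))/L$. The limit on what memory can achieve comes from a trace formula, which ties the spectrum to the times in which a whole number of cycles can be completed. With unlimited memory, relaxation can terminate. We construct a thermostat whose distribution is exactly stationary at time $62L$, whatever its initial state, and show that none achieves this by time $L$.}

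\bigskip

Populations of Thermostatically Controlled Loads (TCL) have long been described by Fokker-Planck equations \cite{MC,Cal}, and random switching is an established way to control them \cite{AK,TWL}. Chertkov and Chernyak \cite{CC} asked how the switching policy governs the recovery of such an ensemble. For diffusionless devices that switch after a Poisson delay, they found that the spectrum solves $G_s=1$, where $G_s$ is the Laplace transform of the duration of a cycle. The same function gives the statistics of the flux, that is, of the number of cycles completed in a given time.

Later work optimized the Poisson rate and analyzed the effect of load diversity \cite{MLC}, and accelerated relaxation by broadcasting the aggregate consumption \cite{MeC}. Other protocols are designed against the oscillations that follow a change of set point \cite{KS,BS}. Each of these treats a particular family of policies. Here we ask for the best rate over all autonomous policies, given the comfort margin and the memory of a device.

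We use the diffusionless dynamics of \cite{CC},
\begin{equation}
\frac{dx}{dt}=-\frac1\tau\begin{cases}x-x_-,&\text{device {\bf on}},\\ x-x_+,&\text{device {\bf off}},\end{cases}
\qquad x_-<x_{\min}\le x_\downarrow<x_\uparrow\le x_{\max}<x_+ .
\end{equation}
Switching is forbidden in the deadband $(x_\downarrow,x_\uparrow)$, and the temperature must stay in the comfort band $[x_{\min},x_{\max}]$. A cycle {\bf starts} when the device is on at $x_\uparrow$. The device cools to some $y\in[x_{\min},x_\downarrow]$, switches off, warms to some $y'\in[x_\uparrow,x_{\max}]$, switches on, and returns to $x_\uparrow$. This takes the time
\begin{equation}
\ell(y,y')=\tau\log\frac{(y'-x_-)(x_+-y)}{(y-x_-)(x_+-y')} .
\end{equation}
Put $a=t_{dc}=\ell(x_\downarrow,x_\uparrow)$ and $b=\ell(x_{\min},x_{\max})=(1+\epsilon)a$. We assume $0<\epsilon\le1$ throughout. Every duration in $[a,b]$ is realized by exactly one point of the segment joining $(x_\downarrow,x_\uparrow)$ to $(x_{\min},x_{\max})$, so our constructions need only specify durations.

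A {\bf thermostat} has a register. At each start, if the register holds $i$, it draws a triple $(y,y',j)$ from a distribution that depends only on $i$. It then writes $j$ to the register and runs the cycle $(y,y')$. The state $z$ consists of $(y,y',j)$ and the time since the last start, and every such state is allowed initially. Memory thus counts what is passed between cycles. A controller with $n$ internal states and temperature-dependent jump rates produces trajectories of this kind if it respects the two bands, because each cycle can be simulated in advance. Independent cycles, as in \cite{CC,MLC}, correspond to $n=1$.

With $P_t$ the transition kernel, define
\begin{equation}
d(t)=\sup_{z,z'}\|P_t(z,\cdot)-P_t(z',\cdot)\|_{TV},\qquad
\gamma=-\lim_{t\to\infty}\frac{\log d(t)}{t}.
\end{equation}
The function $d$ is non-increasing and submultiplicative. Hence the limit exists in $[0,\infty]$, and $d(t)\ge e^{-\gamma t}$ for all $t>0$. If $\gamma>0$, there is a unique stationary distribution, and the distribution at time $t$ is within $d(t)$ of it. Let $\gamma_n$ be the supremum of $\gamma$ over thermostats whose register takes at most $n$ values.

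A whole number of cycles can be completed only in a time that belongs to
\begin{equation}
\mathcal R=\bigcup_{k\ge1}[ka,kb].\qquad\text{We put}\qquad K=\lceil1/\epsilon\rceil,\quad L=Ka .
\end{equation}
The last gap of $\mathcal R$ is $((K-1)b,L)$, and $a/\epsilon\le L\le2a/\epsilon$. Below, $c$ and $C$ denote positive universal constants that may change from line to line. We prove the following.
\begin{itemize}
\item[(1)] {\bf Theorem 1 (optimal rate).} For all $n\ge1$ and $0<\epsilon\le1$,
\begin{equation}
c\,\frac{\epsilon+\log n}{L}\le\gamma_n\le C\,\frac{\epsilon+\log n}{L}.
\end{equation}
\item[(2)] {\bf Theorem 2 (sharp asymptotics).} For fixed $\epsilon\in(0,1]$ and $n\to\infty$,
\begin{equation}
L\gamma_n=\log n+\log\log n+O(1),
\end{equation}
where the bound on the error depends only on $\epsilon$.
\item[(3)] {\bf Theorem 3 (recovery in finite time).} Let $0<\epsilon\le1$. For each $n\ge2$, some thermostat with at most $n$ register values has $d(124L)\le n^{-c}$. Some thermostat with an uncountable (standard Borel) register has $d(62L)=0$. Every thermostat has $d(L)>0$.
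\end{itemize}

The speed limits are not caused by slow modes hidden in the register. Let $d^{\obs}(t)\le d(t)$ be the largest total variation distance, over pairs of initial states, between the distributions of the sequence of starts after time $t$. Put $\gamma^{\obs}=\liminf_{t\to\infty}(-t^{-1}\log d^{\obs}(t))\ge\gamma$. We prove the upper bounds of Theorems 1 and 2 for $\gamma^{\obs}$. A single observable, such as the mean consumption at one instant, may relax faster, as it does in \cite{MeC}, and we make no claim about it.

The step from $n=1$ to $n=2$ in Theorem 1 is the familiar passage from diffusive to ballistic mixing in lifted Markov chains \cite{DHN,CLP}. Optimal jump rates for a two-velocity model are studied in \cite{DE}. Lifted chains can mix exactly in finite time when the memory may be initialized \cite{ATS}, which is not allowed here. Schramm used a trace argument to show that no finite-state chain yields a finitely dependent proper coloring \cite[Proposition 3]{HL}, and our speed limit is a quantitative, continuous-time relative of that obstruction. We know of no earlier determination of the optimal rate as a function of memory.

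Section \ref{sec:limit} proves the speed limit, and Section \ref{sec:large} attains it for large registers. Section \ref{sec:ring} represents a device as a particle on a ring, which removes the dependence on $\epsilon$. Section \ref{sec:clock} builds the clocks that drive this particle. Section \ref{sec:end} concludes. The case $n=1$ and an auxiliary Markov chain are treated in the Appendices.

\section{Spectral Analysis: the Speed Limit}
\label{sec:limit}

We first extend the spectral equation of \cite{CC} to devices with memory. We then show that a gap in $\mathcal R$ forces a root close to the imaginary axis.

\subsection{Spectral Equation}

Fix a thermostat with $n$ register values. Let $Q_{ij}(B)$ be the probability that a cycle begun with register $i$ has duration in $B$ and writes $j$. Let $V\subset\mathbb C^n$ consist of the vectors
\begin{equation}\label{eq:V}
v(i)=\E_i\,g(\ell_1,\ell_2,\dots),
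\end{equation}
where $g$ is bounded and measurable and $\ell_1,\ell_2,\dots$ are the durations that follow a start with register $i$. The subspace $V$ contains the constants, is closed under conjugation, and is invariant under every matrix $Q(B)$. Define
\begin{equation}
G_s=\int_a^b e^{-s\ell}Q(d\ell)\Big|_V,\qquad \Delta(s)=\det(1-G_s).
\end{equation}
The function $\Delta$ is entire and real on the real axis. In the maximum norm, $\|G_s\|\le\max(e^{-a\re s},e^{-b\re s})$. Therefore
\begin{equation}\label{eq:growth}
|\Delta(s)|\le2^n\max(1,e^{-nb\re s}),\qquad \Delta(s)\to1\ \text{ uniformly as }\re s\to+\infty .
\end{equation}

\begin{lemma}\label{lem:modes}
If $\gamma^{\obs}>0$, the only zero of $\Delta$ in $\re s>-\gamma^{\obs}$ is a simple zero at $s=0$.
\end{lemma}

\begin{proof}
Suppose that $G_sv=v\ne0$, with $v$ as in Eq.~(\ref{eq:V}). Let $t_k$ be the successive starts and $i_k$ the register values read at them. The initial state $z$ determines $t_1\in(0,b]$ and $i_1$, and all pairs $(t_1,i_1)$ occur. The sequence $e^{-st_k}v(i_k)$ is a martingale.

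Let $t'$ be the first start after $t$, let $\ell_1',\ell_2',\dots$ be the durations that follow it, and put $\Psi_t=e^{-s(t'-t)}g(\ell'_1,\ell'_2,\dots)$. This is a function of the starts after $t$, bounded uniformly in $t$. The index of $t'$ is a bounded stopping time, so
\[
\E_z\Psi_t=e^{st}\,e^{-st_1}v(i_1).
\]
The factor $e^{-st_1}v(i_1)$ varies with $z$, unless $s=0$ and $v$ is constant. Outside that case, $d^{\obs}(t)$ is at least a positive multiple of $e^{t\re s}$, and so $\re s\le-\gamma^{\obs}$.

In particular, the only fixed vectors of $G_0$ are the constants. The powers of $G_0$ are bounded, so its eigenvalue $1$ is algebraically simple. The derivative in $s$ of this eigenvalue is $-\sum_i\pi_i\E_i\ell_1\le-a$, where $\pi$ is a stationary distribution of the register chain. Thus $\Delta'(0)\ne0$.
\end{proof}

\subsection{Trace Formula and Forbidden Times}

For $\re s>0$,
\[
\log\Delta(s)=-\sum_{k\ge1}\frac{\operatorname{tr}G_s^k}{k}=-\int e^{-st}\nu(dt),\qquad
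\nu=\sum_{k\ge1}\frac1k\operatorname{tr}\big(Q^{*k}|_V\big).
\]
The signed measure $\operatorname{tr}(Q^{*k}|_V)$ is carried by $[ka,kb]$, and its total variation is bounded in $k$. So the integral converges absolutely and $\nu$ is carried by $\mathcal R$. The entire function $F(s)=\Delta(s)/s$ therefore satisfies
\begin{equation}\label{eq:trace}
\frac{F'(s)}{F(s)}=\int_0^\infty e^{-st}\,\big(t\,\nu(dt)-dt\big),\qquad\re s>0 .
\end{equation}
In a gap of $\mathcal R$, the contribution of the stationary mode must be cancelled by the other modes, so these cannot all decay quickly. To make this precise we combine a Hermite-Biehler argument \cite{Lev} with a positive definite test function, as is done for explicit formulas in number theory \cite{Odl}.

\begin{lemma}\label{lem:gap}
If $w>0$ and $(t_0-w,t_0+w)\subset(0,\infty)\setminus\mathcal R$, then
\begin{equation}\label{eq:gap}
\gamma^{\obs}\le\frac1{t_0}\log\frac{nb}{w}.
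\end{equation}
\end{lemma}

\begin{proof}
The hypothesis implies $2w\le a$. Hence the right side of Eq.~(\ref{eq:gap}) is positive, and we may assume $\gamma^{\obs}>0$. Fix $0<\beta<\beta'<\gamma^{\obs}$.

{\it Bounds on $\Delta$.} Let $M$ be the supremum of $|\Delta|$ on $\re s\ge-\beta'$. By Lemma \ref{lem:modes}, $\log(M/|\Delta|)$ is nonnegative and harmonic on $\{\re s>-\beta'\}\setminus\{0\}$. By Eq.~(\ref{eq:growth}), it is bounded where $\re s$ is large. Harnack's inequality along horizontal segments then bounds it on $\{\re s\ge-\beta,\ |\operatorname{Im}s|\ge1\}$. Thus $1/\Delta$ is bounded on $\re s\ge-\beta$ outside a neighborhood of $0$. With Cauchy's estimate for $\Delta'$, it follows that $F'/F$ is analytic and bounded on $\re s\ge-\beta$.

{\it Positivity.} The function
\[
B(\zeta)=e^{-nb\zeta}\,\frac{F(-\beta-\zeta)}{F(-\beta+\zeta)}
\]
is analytic on $\re\zeta\ge0$. It is bounded there, by Eq.~(\ref{eq:growth}) and the preceding step, and $|B|=1$ on the imaginary axis. So $|B|\le1$ in the half-plane, and $\re(B'/B)\le0$ on the axis. This reads
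\begin{equation}\label{eq:pos}
\re\frac{F'}{F}(-\beta+i\omega)\ge-\frac{nb}2,\qquad\omega\in\mathbb R .
\end{equation}

{\it Test function.} The autocorrelation of $\mathbf 1_{[0,w]}+\mathbf 1_{[t_0,t_0+w]}$ is
\[
A(t)=2(w-|t|)_++(w-|t-t_0|)_++(w-|t+t_0|)_+ ,
\]
which vanishes on $\mathcal R$. Its transform $\hat A(\zeta)=\int A(t)e^{\zeta t}dt$ is entire, nonnegative on the imaginary axis, and $O(|\zeta|^{-2})$ in vertical strips. Move the contour to a line $\re\zeta>\beta$, insert Eq.~(\ref{eq:trace}) and apply Fourier inversion. This gives
\[
\frac1{2\pi}\int\hat A(i\omega)\,\frac{F'}{F}(-\beta+i\omega)\,d\omega
=\int_0^\infty A(t)e^{\beta t}\big(t\,\nu(dt)-dt\big)
=-\int_0^\infty A(t)e^{\beta t}dt .
\]
By Eq.~(\ref{eq:pos}), the left side is at least $-nbA(0)/2=-nbw$. By convexity of the exponential, the right side is at most $-w^2e^{\beta t_0}$. Hence $e^{\beta t_0}\le nb/w$ for every $\beta<\gamma^{\obs}$.
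\end{proof}

\subsection{Consequences}

Let $k=\lfloor1/(2\epsilon)\rfloor$. Since $kb\le(k+\frac12)a$, Lemma \ref{lem:gap} applies with $t_0=(k+\frac34)a$ and $w=a/4$. Also $K\le2k+2$, so $t_0\ge3L/8$. Therefore
\begin{equation}\label{eq:uniform}
\gamma^{\obs}\le\frac{8\log(8n)}{3L}.
\end{equation}
This is the upper bound of Theorem 1 for $n\ge2$.

For fixed $\epsilon$ and large $n$, take instead $w=L/\log n$ and $t_0=L-w$, so that the interval lies in the last gap. Then
\[
L\gamma^{\obs}\le\frac{\log(n\log n)+\log(b/L)}{1-1/\log n}=\log n+\log\log n+O(1),
\]
which is the upper bound of Theorem 2.

Finally, suppose that a thermostat with an arbitrary register had $d(L)=0$. A device whose first start is at $t_1>0$ has no start in $(t_1+(K-1)b,\ t_1+L)$. Some open subinterval $I$ lies after time $L$. Since $d(L)=0$, there is almost surely no start in $I$, from any initial state. By the Markov property, the same holds for every later translate of $I$. This is impossible, because starts are at most $b$ apart. The last assertion of Theorem 3 follows.

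\section{Large Register: Attaining the Limit}
\label{sec:large}

Here we prove the lower bound of Theorem 2. Any time $T\ge L$ can be filled with admissible cycles, so a register lets the device imitate one long cycle of random length.

\subsection{Blocks of Cycles}

Let $u=\lfloor n/K^2\rfloor$. The register holds a pair of integers $(r,m)$ with $0\le r<K$ and $0\le m<uK$. At a start with $r>0$, the device runs a cycle of duration $b$ and lowers $r$ by one. If $r=0<m$, it runs a cycle of duration $a$ and lowers $m$ by one. At $(0,0)$ it draws a block length $T\in[L,uL]$ and writes
\[
T=ka+r\epsilon a+\varrho,\qquad k=\lfloor T/a\rfloor,\quad r\in\{0,\dots,K-1\},\quad0\le\varrho<\epsilon a .
\]
It then runs a cycle of duration $a+\varrho$ and stores $(r,k-1-r)$. The next block begins exactly $T$ later, so the blocks form a renewal process.

For the rest of this Section time is measured in units of $L$, and a hat denotes the Laplace transform. Dickman's function is the continuous solution of $t\rho'(t)=-\rho(t-1)$ for $t>1$, with $\rho=1$ on $[0,1]$. We use the following classical facts \cite[Chapter III.5]{Ten}. The function $\rho$ is positive and decreases to $0$, and for $s>0$
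\begin{equation}\label{eq:dickman}
s\hat\rho(s)=\exp\Big(-\int_1^\infty\frac{e^{-st}}t\,dt\Big),\qquad
\hat\rho(-s)=e^{\gamma_E+I(s)},\qquad I(s)=\int_0^1\frac{e^{st}-1}{t}\,dt .
\end{equation}
Here $\gamma_E$ is Euler's constant, and $I(s)\sim e^s/s$ as $s\to\infty$. Let $\Prob(X>t)=\rho(t)$ and take $T=\min(X,u)$.

\subsection{Decay of the Renewal Measure}

Put $\beta=\log(\frac14u\log u)$ and $\lambda=\beta+1$, with $u$ so large that $\beta\ge1$. Measures on $[0,\infty)$ with finite norm $\|\mu\|=\int e^{\beta t}|\mu|(dt)$ form a Banach algebra under convolution. Define
\[
\psi(dt)=\frac{e^{-\lambda t}-\mathbf 1_{t<1}}{t}\,dt,\qquad
\eta(dt)=\rho(u)\delta_u(dt)+\big(\rho'(t)+\lambda\rho(t)\big)\mathbf 1_{t>u}\,dt .
\]
Eq.~(\ref{eq:dickman}) and Frullani's integral give $(s+\lambda)\hat\rho(s)=e^{-\hat\psi(s)}$. Since $1-\E e^{-sT}=s\int_0^ue^{-st}\rho(t)dt$, we obtain
\begin{equation}\label{eq:factor}
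\frac{s+\lambda}{s}\,\big(1-\E e^{-sT}\big)=e^{-\hat\psi(s)}-\hat\eta(s).
\end{equation}

We estimate the two norms. First,
\[
\|\psi\|=\int_0^1\frac{e^{\beta t}-e^{-t}}t\,dt+\int_1^\infty\frac{e^{-t}}t\,dt\le I(\beta)+2=\frac u4+o(u).
\]
Second, each of $e^{\beta u}\rho(u)$, $\int_u^\infty e^{\beta t}|\rho'|dt$ and $\beta\int_u^\infty e^{\beta t}\rho\,dt$ is at most $\E[e^{\beta X};X\ge u]\le e^{-u}\E e^{\lambda X}$. Hence
\[
\|\eta\|\le4e^{-u}\big(1+\lambda\hat\rho(-\lambda)\big)=\exp\Big(-u+\frac{eu}4+o(u)\Big).
\]
As $1+e<4$, we have $\|\eta\|e^{\|\psi\|}<1$ for large $u$. By the Neumann series, the reciprocal of the right side of Eq.~(\ref{eq:factor}) is $\hat\mu(s)$ for a measure with $\|\mu\|<\infty$.

The renewal measure $U$ of the blocks has transform $1/(1-\E e^{-sT})=(1+\lambda/s)\hat\mu(s)$. Thus $U(dt)=\mu(dt)+\lambda\mu([0,t])dt$. With $J=\lambda\mu([0,\infty))$, the total variation of $U-J\,dt$ on $[t,\infty)$ is $O(e^{-\beta t})$.

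If a block begins at time $0$, the distribution of the state at time $t>u$ is $\int_{(t-u,t]}U(dt')\,\mathcal K(t-t',\cdot)$. Here $\mathcal K(t'',\cdot)$ is the sub-probability distribution of the state at age $t''$ of a block that has not yet ended. This integral is within $O(e^{-\beta t})$ of the fixed measure $J\int_0^u\mathcal K(t'',\cdot)dt''$. Every initial state leads to the beginning of a block within a bounded time, so $d(t)=O(e^{-\beta t})$. In the original units,
\[
L\gamma_n\ge\log\big(\tfrac14u\log u\big)=\log n+\log\log n+O(1).
\]
This completes the proof of Theorem 2.

\section{Lagrangian Representation: a Particle on a Ring}
\label{sec:ring}

The preceding construction needs $n\gg\epsilon^{-2}$, and it may take a time of order $uL$ to begin relaxing. Theorems 1 and 3 require a different one.

A {\bf ring model} is a right-continuous strong Markov process $W_t$ on a set $\mathcal W$, together with a speed $v:\mathcal W\to[0,1]$. It moves a particle on $\mathbb R/\mathbb Z$ according to $d\theta/dt=v(W_t)$. Let $d_\circ(t)$ be the analog of $d(t)$ for the pair $(W_t,\theta_t)$.

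\begin{lemma}\label{lem:ring}
For each ring model and each $0<\epsilon\le1$, there is a thermostat with register set $\mathcal W$ such that $d\big((2t+4)L\big)\le d_\circ(t)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $1/\Lambda=1/a-1/b$, so that $b\le\Lambda=b/\epsilon\le2L$. Define a phase by
\[
\frac{d\phi}{dt}=\frac1b+\frac{v(W_{t/\Lambda})}{\Lambda}\in\Big[\frac1b,\frac1a\Big].
\]
At a start with register $i$, the thermostat samples $W$ from $i$ until $\phi$ has grown by $1$. It takes the elapsed time, which lies in $[a,b]$, as the duration of the cycle, and it stores the final value of $W$.

By the strong Markov property, all cycles from the first start on can be realized on one trajectory, with starts at the times when $\phi$ is an integer. From time $b$ on, the pair formed by $W$ and $\phi-t/b \bmod1$ is the ring model, slowed by the factor $\Lambda$. Two devices can therefore be coupled so that these pairs agree from time $b+\Lambda t$ on, except with probability $d_\circ(t)$. Their states then agree from the next start, which comes by time $2b+\Lambda t\le(2t+4)L$.
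\end{proof}

For example, let $W$ flip at unit rate between two states, with speeds $0$ and $1$. Consider the paths on $[0,2]$ that make a single run, of length $s\in(0,1)$, and end at rest. They have density $e^{-2}$ in $s$ if the particle is moving initially, and $(2-s)e^{-2}$ otherwise. Hence
\begin{equation}\label{eq:two}
d_\circ(2)\le1-e^{-2}\qquad\text{with two internal states.}
\end{equation}

\section{Clocks \& Recovery in Finite Time}
\label{sec:clock}

A run whose length is uniform on $[0,1]$ erases the position of the particle. We need a clock to trigger such runs. Its ticks must be far enough apart for a run to finish, they must come within a bounded time, and the clock must forget its own state.

\subsection{Filters}

\begin{lemma}\label{lem:marker}
For each $h\in\{2,3,\dots\}\cup\{\infty\}$ there is a discrete-time Markov chain, with some states marked, such that:
\begin{itemize}
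\item[(a)] from any initial state, two consecutive states are never both marked, and any six consecutive states include a marked one;
\item[(b)] the distributions after seven steps from any two states differ by at most $\eta_h=2^{3-h}$ in total variation, where $\eta_\infty=0$.
\end{itemize}
For finite $h$ the chain has at most $(449\cdot2^h)^6$ states. For $h=\infty$ its state space is compact and metrizable.
\end{lemma}

The proof is in Appendix \ref{app:marker}. Fix such a chain and a marked state $Y_*$.

A {\bf filter} with threshold $\delta$ receives a locally finite set of input ticks at positive times and passes some of them. It is either idle, or it holds a state $Y$ of the chain and the time since its last input. It becomes idle when this time reaches $\delta$, before processing any input that arrives at that instant. On an input, an idle filter sets $Y=Y_*$, and a non-idle filter makes one step of the chain. The tick is passed if the new $Y$ is marked.

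\begin{lemma}\label{lem:filter}
For any initial state and any given input, the following hold.
\begin{itemize}
\item[(i)] If the inputs are at least $\delta/2$ apart, the outputs are at least $\delta$ apart.
\item[(ii)] If every interval $(t,t+g]$ with $t\ge0$ contains an input, every interval $(t,t+g+5\delta]$ contains an output.
\item[(iii)] If two copies receive the same input during $(t,t+8\delta]$, then, whatever their states at time $t$, their distributions at time $t+8\delta$ differ by at most $\eta_h$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Two outputs less than $\delta$ apart would be consecutive inputs. The second would be a step from a marked state to a marked state, which is excluded.

(ii) Take an input in $(t+5\delta,t+5\delta+g]$. An input after time $\delta$ that is not passed finds the filter non-idle, so another input precedes it by less than $\delta$. Going back at most five times in this way, we reach an output, since six consecutive states of the chain cannot all be unmarked.

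(iii) If some open subinterval of length $\delta$ contains no input, both copies become idle by its end, and their distributions agree from then on. Otherwise there are at least eight inputs, with consecutive ones less than $\delta$ apart. After the first of them the timers agree, and each chain makes at least seven steps.
\end{proof}

\subsection{Finite Register}

Let $N\ge2$ be a power of two. For now, count time in integer steps. Connect filters with thresholds $\delta=2,4,\dots,N$ in series, and feed a tick to the first at every step. The filter with threshold $\delta$ uses $h=14\delta$, so that $\eta_h\le\frac12e^{-8\delta}$. Its timer is an integer, so it has at most $e^{C\delta}$ states, and the whole cascade has at most $e^{CN}$. By Lemma \ref{lem:filter}(i,ii), the final ticks are at least $N$ steps apart, and any $10N$ consecutive steps contain one.

Couple two copies of the cascade one filter at a time, conditionally on the trajectories of all earlier filters. Once the inputs of a filter agree, try to couple it in successive intervals of $8\delta$ steps, using Lemma \ref{lem:filter}(iii). After a success, keep the two copies together. The number $S_\delta$ of steps used satisfies, conditionally on the earlier filters,
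\[
\E e^{S_\delta}\le\sum_{k\ge1}e^{8\delta k}\eta_h^{k-1}\le2e^{8\delta}.
\]
Thus $\E\exp(\sum_\delta S_\delta)\le Ne^{16N}$. The cascades agree from step $18N$ on, except with probability at most $Ne^{-2N}\le e^{-N}$.

To obtain a ring model, let the steps occur at the times of an independent Poisson process of rate $N/2$. Add a counter with values in $\{0,\dots,m\}$, where $m=4^N$. At each final tick it is reset to a uniform element of $\{1,\dots,m\}$. While positive, it drops by one at rate $m$, and the particle has speed $1$. When the counter is zero the particle rests. This is a continuous-time chain with at most $e^{CN}$ states.

An uninterrupted run has a length with density
\[
\sum_{k=1}^{m}e^{-ms}\frac{(ms)^{k-1}}{(k-1)!}=\Prob(\Gamma>s),
\]
where $\Gamma$ is a sum of $m$ independent exponential variables of rate $m$. Its total variation distance from the uniform distribution on $[0,1]$ is $\frac12\E|\Gamma-1|\le\frac12m^{-1/2}$.

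Give the two copies the same Poisson process. If the cascades have coupled, they share a first tick in the steps $(18N,28N]$. By Chernoff's bound, except with probability $2e^{-cN}$, the next $N$ steps take more than one unit of time and step $29N$ occurs before time $60$.

Let $\theta,\theta'$ be the two positions at the shared tick. If $U$ is uniform on $[0,1)$, so is $U'=U+\theta-\theta'\bmod1$. We can therefore couple the two run lengths to equal $U$ and $U'$, except with probability $m^{-1/2}$. Both runs then end at the same position before the next tick, and the copies can be kept together. Hence
\[
d_\circ(60)\le e^{-N}+2e^{-cN}+2^{-N}.
\]

For $n$ above a universal constant $n_0$, take the largest power of two $N$ with $e^{CN}\le n$. This gives $d_\circ(60)\le n^{-c}$. For $2\le n\le n_0$, the same bound follows from Eq.~(\ref{eq:two}) after decreasing $c$. Lemma \ref{lem:ring} now yields
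\[
d(124L)\le n^{-c},\qquad\text{and so}\qquad\gamma_n\ge\frac{c\log n}{124L}.
\]
This proves the first assertion of Theorem 3. Together with Eq.~(\ref{eq:uniform}) and Appendix \ref{app:one}, it proves Theorem 1.

\subsection{Unlimited Register}

A Poisson process can be silent for arbitrarily long, so exact recovery needs a different source of ticks. We take it from random coverings of the line \cite{She}. Let $(t_i,u_i)$ be a Poisson process on $(0,\infty)\times(0,1]$ with intensity $2u^{-2}dt\,du$. Given $R_0\in(0,1]$, set
\[
R_t=\max\Big(R_0-t,\ \sup_{t_i\le t}(t_i+u_i-t)\Big).
\]
This process is Markov, and $R_t+t$ is non-decreasing. Put $r=R_0/2$. Then $R_t\ge r$ for $t\le r$, while for $0<\eta<r\le t$,
\[
\Prob(R_t\le\eta)\le\exp\Big(-2\int_\eta^r\frac{u-\eta}{u^2}\,du\Big)\le\Big(\frac{e\eta}{r}\Big)^2 .
\]
A union bound over a grid of spacing $\eta/2$ gives $\Prob(\inf_{t\le T}R_t<\eta/2)=O(\eta)$ for each fixed $T$. The infimum is thus almost surely positive. Only the finitely many points with $t_i\le T$ and with $u_i$ at least this infimum can affect $R$ on $[0,T]$.

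So $R$ stays in $(0,1]$ and falls at unit speed between isolated upward jumps. Call these jumps {\bf seed ticks}. Every interval $(t,t+1]$ contains one. Two copies driven by the same points agree from time $1$ on.

Seed ticks may be arbitrarily close together. We pass them through an infinite cascade of filters with $h=\infty$ and thresholds $\dots,\frac14,\frac12,1$, in that order. This is well defined for any initial states of the filters. Indeed, on a bounded time interval, the spacings between $0$ and the successive seed ticks have a positive minimum. Every filter with a smaller threshold is idle whenever a seed tick arrives, so it resets and passes the tick. Only finitely many filters act in any other way.

By Lemma \ref{lem:filter}(i,ii), the final ticks are at least $1$ apart. Also, every interval $(t,t+11]$ contains one, since $1+5\sum_{j\ge0}2^{-j}=11$.

Now drive two copies, with arbitrary initial states, by the same Poisson points, and condition on those points. Their seed ticks agree after time $1$. All sufficiently fine filters pass every tick up to time $17$ in both copies. Their states at time $17$ are fixed by the last seed tick, and so agree. Couple the finitely many remaining filters in order, using Lemma \ref{lem:filter}(iii) with $\eta_\infty=0$. The coupling succeeds with probability one by time $1+8\sum_{j\ge0}2^{-j}=17$.

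At each final tick, reset a countdown to an independent uniform value in $[0,1)$. The countdown falls at unit rate, and the particle has speed $1$ until it reaches zero and speed $0$ afterwards. The process $W$ consists of $R$, the filters and the countdown. Its state space is standard Borel. All its random choices can be attached to the Poisson points as independent marks, so it inherits the strong Markov property from the marked Poisson process.

The two coupled copies share a first tick in $(17,28]$. At that tick, give them the countdowns $U$ and $U+\theta-\theta'\bmod1$. One unit of time later their positions and internal states agree. Therefore $d_\circ(29)=0$, and Lemma \ref{lem:ring} gives $d(62L)=0$. This completes the proof of Theorem 3.

\section{Conclusions \& Path Forward}
\label{sec:end}

For autonomous diffusionless devices with a deadband and hard comfort limits, the best possible relaxation is governed by $L$, the end of the last interval of times in which no whole number of cycles fits. Without memory the optimal rate is of order $\epsilon/L$. One bit raises it to order $1/L$. For large registers it grows, to leading order, by $(\log2)/L$ per bit. No finite register gives exact recovery, while an unlimited one gives it in a time of order $L$.

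The constructions establish what is attainable, and their constants are too large for them to serve as engineering designs. We leave three questions open. The first is the exact value of $\gamma_n$ for small $n$. The second is the shortest time of exact recovery, which lies between $L$ and $62L$. The third is the effect of thermal noise, under which cycle durations are no longer confined to an interval and the gaps used in Lemma \ref{lem:gap} are only approximately empty.

\appendix

\section{Thermostats without Memory}
\label{app:one}

We prove Theorem 1 for $n=1$, where it says that $\gamma_1$ is of order $\epsilon^2/a$.

{\it Upper bound.} Let $\bar\ell$ be the mean duration. Put $\zeta=s\bar\ell$ and $X=\ell/\bar\ell-1$, so that $\E X=0$ and $|X|\le\epsilon$. The equation $G_s=1$ becomes
\[
e^\zeta-1=\E e^{-\zeta X}-1 .
\]
For $|\zeta|\le7$, the right side has modulus at most $C_1\epsilon^2$, with $C_1$ universal. Suppose that $r=2C_1\epsilon^2\le\frac12$. On the circle $|\zeta-2\pi i|=r$ we have $|e^\zeta-1|>r/2$. By Rouch\'e's theorem there is a root inside, and Lemma \ref{lem:modes} gives $\gamma^{\obs}\le2C_1\epsilon^2/a$. If $r>\frac12$, then $\epsilon$ is bounded below and Eq.~(\ref{eq:uniform}) suffices.

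{\it Lower bound.} Take durations uniform on $[a,b]$. A sum of $m\ge2$ of them has a log-concave density. By Fourier inversion, this density is at most $C_2/(\epsilon a\sqrt m)$. Translating a unimodal density by $h$ changes it by at most $|h|$ times its maximum, in total variation. The first starts of two devices differ by less than $2a$. So for $m=\lceil C/\epsilon^2\rceil$, their $(m+1)$-th starts can be made to coincide with probability at least $\frac12$. Hence $d((m+1)b)\le\frac12$ and $\gamma_1\ge c\epsilon^2/a$.

\section{The Marked Chain}
\label{app:marker}

We prove Lemma \ref{lem:marker}. Finitely dependent proper colorings were discovered by Holroyd and Liggett \cite{HL}. We need the color to be carried by a Markov chain that itself mixes exactly, a type of chain asked about in \cite{HHL}, and we need finite approximations of it. The construction below is self-contained. It uses the idea, familiar in operator theory \cite{PT}, of writing an operator as a finite sum of operators whose squares vanish.

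\subsection{Eight Kernels with Square Zero}

Give $\Omega=\{-1,1\}^{\mathbb N}$ the uniform measure. Write $\xi=(\xi_1,\xi_2,\dots)$ and set $\xi_0=1$. Let $D(\xi,\zeta)\ge1$ be the first index at which $\xi$ and $\zeta$ differ. For $\alpha=(e,f,\varsigma)\in\{0,1\}^2\times\{-1,1\}$, put $g_k(\xi)=\varsigma\,\xi_k^{f}\,\xi_{k+1}$ and
\begin{equation}
H_\alpha(\xi,\zeta)=\frac14\sum_{\substack{k\ge0\\ k\equiv e\ (\mathrm{mod}\ 2)}}\mathbf 1\{D(\xi,\zeta)\ge k\}\,\big(\xi_k+g_k(\xi)\big)\big(\zeta_k-g_k(\zeta)\big).
\end{equation}

Let $\xi\ne\zeta$. The terms with $k<D-1$ or $k>D$ vanish, so each sum has at most one nonzero term. At $k=D-1$ we have $\zeta_k=\xi_k$ and $g_k(\zeta)=-g_k(\xi)$. For each $f$, the term is then $1$ for one sign $\varsigma$ and $0$ for the other. At $k=D$ we have $\zeta_k=-\xi_k$, and $g_k(\zeta)=g_k(\xi)$ for exactly one $f$. For that $f$ the term is $-1$ for one sign, and the other three terms vanish. Therefore
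\begin{equation}\label{eq:sum}
\sum_\alpha H_\alpha(\xi,\zeta)=1,\qquad\sum_\alpha|H_\alpha(\xi,\zeta)|=3\qquad(\xi\ne\zeta).
\end{equation}
On the diagonal all the kernels vanish. Moreover, for all $\xi$ and $\xi'$,
\begin{equation}\label{eq:square}
\int H_\alpha(\xi,\zeta)H_\alpha(\zeta,\xi')\,d\zeta=0 .
\end{equation}
To see this, integrate term by term, with indices $k$ and $k'$. If $k=k'$, the integrand contains the factor $(\zeta_k-g_k(\zeta))(\zeta_k+g_k(\zeta))=0$. Otherwise let $m=\max(k,k')$, so that the other index is at most $m-2$. The factor $\zeta_m\pm g_m(\zeta)$ has mean zero given $\zeta_1,\dots,\zeta_{m-1}$, and all other factors depend on $\zeta$ only through those coordinates.

\subsection{A Colored Chain}

Take the prime $q=449$. The nonzero eighth powers modulo $q$ form a group of order $56$, which contains $-1$. Index its eight cosets $\mathcal C_\alpha$ by the labels $\alpha$, and set
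\[
\chi_\alpha(j)=\frac1{56}\sum_{r\in\mathcal C_\alpha}e^{2\pi i rj/q}.
\]
These functions on $\mathbb Z_q$ are real, have mean zero, and satisfy $\chi_\alpha(0)=1$. The convolution of any two distinct ones vanishes. Expand the indicator of $\mathcal C_\alpha$ in the eight multiplicative characters of order dividing $8$. For $j\ne0$, the trivial character gives the sum $-1$, and the other seven give Gauss sums of modulus $\sqrt q$. Hence $|\chi_\alpha(j)|\le(1+7\sqrt{449})/448<\frac13$ for $j\ne0$.

On $\mathbb Z_q\times\Omega$ with the uniform measure, define
\begin{equation}
p\big((j,\xi),(j',\zeta)\big)=1-\sum_\alpha\chi_\alpha(j'-j)H_\alpha(\xi,\zeta).
\end{equation}
By Eq.~(\ref{eq:sum}), $0\le p\le2$, and $p=0$ when $j=j'$ and $\xi\ne\zeta$. Since each $\chi_\alpha$ has mean zero, $p$ is a transition density. Its color $j$ almost surely changes at each step.

In the two-step density, the linear terms vanish because each $\chi_\alpha$ has mean zero. The products with distinct labels vanish by the convolution property, and those with equal labels vanish by Eq.~(\ref{eq:square}). The two-step density is thus identically $1$. This is the colored chain for $h=\infty$.

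For finite $h$, let $p_h$ be the average of $p$ over all digits beyond the $h$-th in both arguments. It defines a chain on $449\cdot2^h$ states, whose color again changes at each step. The value of $p$ depends only on the colors and on the digits up to $D+1$. So $p_h=p$ unless $D\ge h$, an event of measure $2^{1-h}$ in each row. Corresponding rows thus differ by at most $2^{1-h}$ in total variation. After two steps the chain is within $2^{2-h}$ of uniform, and any two copies are within $\eta_h$ of each other.

\subsection{Marks}

We reduce the number of colors by a standard local rule \cite{CV,NS}. Assign to the $449$ colors distinct $5$-element subsets $E_j$ of $\{1,\dots,11\}$, of which there are $462$. Give a consecutive pair of colors $(j,j')$ the new color $\min(E_{j'}\setminus E_j)$. This lies in $E_{j'}$ and the next new color does not, so neighbors still differ. Repeat with the $3$-element subsets of a $6$-element set, and then with the $2$-element subsets of a $4$-element set. The resulting color lies in $\{1,2,3,4\}$ and is a function of four consecutive original colors.

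A state of the marked chain is a sequence of six states of the colored chain, with neighboring colors distinct. A step drops the oldest entry and appends a new one by the transition rule above. Such a state determines three consecutive reduced colors. We mark it if the middle one is smaller than the other two.

Two consecutive states cannot both be marked. A sequence in $\{1,2,3,4\}$ with distinct neighbors and no interior local minimum first increases and then decreases, so it has length at most $7$. Six consecutive states determine eight reduced colors, so one of them is marked. This proves (a). After seven steps, the state consists of the entries generated at steps $2,\dots,7$. Their distribution depends only on that of the entry generated at step $2$, which proves (b).

\end{document}
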